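# Re-Weighted Last-Step Min-Max Algorithm with Near-Optimal Regret on Every Input Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted min-max algorithm of Moroshko and Crammer [17] has regret at most $b\|u\|^2+c\,S(u)$, where $S(u)$ is the worst single loss of the competitor $u$. The labels may be unbounded, but one large input can leave the algorithm undefined. We ask for the smallest multiplier $c$ that any algorithm can achieve on a given, arbitrary input sequence, and call it $V$. We show that the least total excess weight $W$ that makes every last-step problem well defined satisfies $V\le W=O(V\ln(e+V))$. When the competitor's losses are bounded in expectation, $W$ is exactly the min-max regret. We then give an online algorithm that revises the weights of past examples. Without knowing future inputs, it attains the multiplier $O(W\ln(e+W))=O(V\ln^2(e+V))$. Finally, we prove that the overhead $\ln W$ is optimal up to a constant, and that the overhead $\ln^2V$ is optimal up to a factor $(\ln\ln V)^4$.

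## 1. Introduction

In online regression a learner repeatedly sees an input $x_t\in\mathbb R^d$, predicts a real label, and pays the squared error. Its regret is the amount by which its total loss exceeds that of a linear function $u$. The classical regret bounds grow with the square of the largest label, even if $u$ fits all labels closely.

Moroshko and Crammer [17] removed this dependence by giving example $t$ a weight $a_t\ge1$ in the competitor's loss. When the weights satisfy a certain inequality, their algorithm WEMM has no regret against the weighted, regularized competitor. Its true regret is then at most $b\|u\|^2+S(u)\sum_t(a_t-1)$. They choose each weight once, as small as the inequality allows, and they assume bounded inputs to ensure that such a weight exists.

We ask what the other solutions of the inequality are worth. *Can weights alone match every algorithm on every input sequence, and can good weights be found online?* We give three answers, none of which involves the dimension, the horizon or a bound on the data.

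First, the cheapest solution, whose total excess is $W$, gives an exactly min-max optimal algorithm against adversaries who bound the competitor's losses in expectation (Theorem 4). No algorithm, linear or not, can improve its deterministic guarantee by more than a factor of order $\ln(e+W)$ (Theorem 5).

Second, although the cheapest weights depend on future inputs, a learner may raise the weight of an old example at any time. Doing so by entropic projection costs one more logarithm (Theorem 7). On some one-dimensional sequences this gives regret $O(\ln T\ln\ln T)$, while ridge regression and Vovk's algorithm have linear regret and WEMM is undefined.

Third, both logarithms are needed. Every online algorithm sometimes loses a factor $\ln^{2-o(1)}V$ to an algorithm that knows the inputs (Theorem 9). The hard inputs are built from low-degree polynomials over a finite field.

## 2. Problem Setting

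In round $t=1,\dots,T$ the learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t\in\mathbb R$. We write $\ell_t(\mathrm{alg})=(y_t-\hat y_t)^2$ and $\ell_t(u)=(y_t-x_t^\top u)^2$, with sums $L_T(\mathrm{alg})$ and $L_T(u)$. Let
$$R_T(u)=L_T(\mathrm{alg})-L_T(u),\qquad S(u)=\max_t\ell_t(u).$$
Rounds with $x_t=0$ can be deleted, since predicting $0$ there causes no regret. We consider deterministic algorithms, since replacing a random prediction by its mean does not increase the expected loss.

We call $X=(x_1,\dots,x_T)$ the *design*. An *informed* algorithm is given $X$ before the first round, and an *online* algorithm is not. Fix $b>0$. Let $V=V(X)\in[0,\infty]$ be the infimum of all $c\ge0$ for which some informed algorithm guarantees
$$R_T(u)\le b\|u\|^2+c\,S(u)\qquad\text{for all } y\in\mathbb R^T,\ u\in\mathbb R^d. \tag{1}$$
Our goal is one online algorithm that satisfies (1) on every design, with the same $b$ and with $c$ close to $V(X)$.

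## 3. A Re-Weighted Min-Max Algorithm

For positive weights $a=(a_1,\dots,a_T)$ define
$$A_t=bI+\sum_{s\le t}a_sx_sx_s^\top,\qquad \Phi_t=\min_u\Big(b\|u\|^2+\sum_{s\le t}a_s\ell_s(u)\Big),$$
and let $w_t$ be the minimizer. Define also
$$q_t=x_t^\top A_{t-1}^{-1}x_t,\qquad g_t=\frac1{a_t}+q_t .$$
We call $q_t$ the *leverage* of $x_t$, and write $q_t(a)$, $\Phi_t(a)$ and so on when the weights vary. The following identities are from [17].

**Lemma 1.** *Let $r_t=y_t-x_t^\top w_{t-1}$. Then*
$$\Phi_t-\Phi_{t-1}=\frac{r_t^2}{g_t},\qquad w_t=w_{t-1}+\frac{r_t}{g_t}A_{t-1}^{-1}x_t .$$

**Proof.** At $u=w_{t-1}+z$ the objective defining $\Phi_t$ equals $\Phi_{t-1}+z^\top A_{t-1}z+a_t(r_t-x_t^\top z)^2$. Its gradient vanishes at $z=(r_t/g_t)A_{t-1}^{-1}x_t$, where its value is $\Phi_{t-1}+r_t^2/g_t$. ∎

We call $a$ *admissible* if $g_t(a)\le1$ for all $t$. This is the condition in [17] under which each last-step problem is concave in the label. It is also necessary for any algorithm to match the weighted competitor.

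**Theorem 2.** *An informed algorithm with $L_T(\mathrm{alg})\le\Phi_T(a)$ for all labels exists if and only if $a$ is admissible.*

**Proof.** If $a$ is admissible, predict $x_t^\top w_{t-1}$ and sum the first identity of Lemma 1, as in [17].

Conversely, all-zero labels have $\Phi_T=0$, so the algorithm predicts $0$ as long as it has seen only zeros. Fix $t$. Take $y_s=0$ for $s<t$, $y_t=1$, and $y_s=x_s^\top w_{s-1}$ for $s>t$. The algorithm loses at least $1$, while $\Phi_T=1/g_t$. ∎

The cost of the cheapest admissible weights is
$$W=W(X)=\inf\Big\{\sum_t(a_t-1)\ :\ g_t(a)\le1\text{ for all }t\Big\}. \tag{2}$$
Admissible weights exceed $1$, so Theorem 2 gives $V\le W$. Since $q_t=\max_z(2x_t^\top z-z^\top A_{t-1}z)$, each $g_t$ is convex and non-increasing in the weights. Hence (2) is a convex program. Its feasible set is a closed subset of $[1,\infty)^T$, so a finite infimum is attained.

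Finiteness depends only on the new directions in the design. Let $x_t^\perp$ be the component of $x_t$ orthogonal to $x_1,\dots,x_{t-1}$.

**Lemma 3.** *If $\|x_t^\perp\|^2<b$ for all $t$, then $W<\infty$. Otherwise, for every $\rho>0$ there is a random pair $(u,y)$ with $S(u)=1$ on which every informed algorithm has $\mathbb E[R_T(u)-b\|u\|^2]\ge2\rho$. In that case $V=W=\infty$.*

The proof appears in Appendix A.

### 3.1 Online form

Raising an old weight can only increase $\Phi_{t-1}$, so it preserves the guarantee for past rounds. It also lowers the leverage of the current input. Our algorithm, RWMM (re-weighted min-max), uses this freedom. It maintains excess weights $\lambda^{(t)}\in\mathbb R^t$, starting from the empty vector, and measures changes by
$$D(\lambda\|\nu)=\sum_s\Big(\lambda_s\ln\frac{\lambda_s}{\nu_s}-\lambda_s+\nu_s\Big).$$

> **RWMM.** Parameter: $b>0$. For $t=1,2,\dots$:
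>
> 1. Receive $x_t$ and compute $q=q_t(\mathbf 1+\lambda^{(t-1)})$.
> 2. Set $\alpha_t=q/(1-q)$ if $q\le1/2$, and $\alpha_t=1$ otherwise. Let $\nu^{(t)}=(\lambda^{(t-1)},\alpha_t)$.
> 3. Let $\lambda^{(t)}$ minimize $D(\lambda\|\nu^{(t)})$ over $C_t=\{\lambda\in[0,\infty)^t: g_t(\mathbf 1+\lambda)\le1\}$.
> 4. Predict $\hat y_t=x_t^\top w_{t-1}(\mathbf 1+\lambda^{(t)})$ and receive $y_t$.

If $W<\infty$, then $C_t$ is non-empty, closed and convex, so step 3 has a unique solution. Raising a coordinate $\lambda_s<\nu_s^{(t)}$ to $\nu_s^{(t)}$ preserves feasibility and decreases $D$. Therefore, coordinatewise,
$$\lambda^{(t)}\ge\nu^{(t)}>0. \tag{3}$$
If $q\le1/2$, then $\nu^{(t)}\in C_t$, and the round is an ordinary WEMM update. In particular, RWMM coincides with WEMM when $\|x_t\|^2\le b/2$ for all $t$.

**Remark 1.** When $V=\infty$, no bound of the form (1) exists. One can still run RWMM after feeding it $d$ artificial examples, namely the coordinate vectors scaled by $\sqrt{b/2}$, with labels $0$. By Lemma 3 the extended design has finite $W$. The resulting bound has $\frac32b\|u\|^2$ in place of $b\|u\|^2$, and $\max\{S(u),\frac b2\|u\|_\infty^2\}$ in place of $S(u)$.

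### 3.2 Kernel version

Let $K$ be the Gram matrix of $x_1,\dots,x_{t-1}$, let $\mathbf k=(x_s^\top x_t)_{s<t}$, and put $K_a=K+b\,\mathrm{diag}(1/a_s)$. The Woodbury identity gives
$$q_t=\frac{x_t^\top x_t-\mathbf k^\top K_a^{-1}\mathbf k}{b},\qquad \hat y_t=\mathbf k^\top K_a^{-1}(y_s)_{s<t}.$$
Thus the algorithm and its bounds carry over to any reproducing kernel Hilbert space.

## 4. Analysis

We first compare the optimal weights with all informed algorithms, and then compare RWMM with the optimal weights.

Let $\mathcal P_\sigma$ be the set of square-integrable distributions of $(u,y_1,\dots,y_T)$ with $\mathbb E\,\ell_t(u)\le\sigma^2$ for every $t$. The residuals may be biased, and may depend on each other and on $u$.

**Theorem 4.** *For every design and every $\sigma>0$,*
$$\inf_{\text{informed algorithms}}\ \sup_{P\in\mathcal P_\sigma}\ \mathbb E_P\big[R_T(u)-b\|u\|^2\big]=\sigma^2\,W .$$

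**Theorem 5.** *For every design with $W<\infty$,*
$$\frac{W}{2+16\ln(1+W)}\le V\le W .$$

Both proofs use the Lagrange multipliers of (2). Let $h_t=q_t(\mathbf 1)$ denote the unweighted leverage.

**Lemma 6.** *Let $a=\mathbf 1+\lambda^*$ attain (2). There are $\mu_1,\dots,\mu_T\ge0$ such that $g_t=1$ whenever $\mu_t>0$, and for all $s$,*
$$\frac{\mu_s}{a_s^2}+v_s=1,\qquad\text{where } v_s=\sum_{t>s}\mu_t\,(x_s^\top A_{t-1}^{-1}x_t)^2 . \tag{4}$$
*Moreover:*

1. $\sum_sv_s\le W(1+W)$;
2. $\lambda_s^*\le(1+W)^3\min\{1,h_s\}$ *for all $s$;*
3. $\sum_t\ln(1+h_t)\le W$.

The proof appears in Appendix B.

**Proof of Theorem 4.** By scaling, take $\sigma=1$. Lemma 3 covers $W=\infty$, so let $a$ attain (2). The algorithm of Theorem 2 satisfies $R_T(u)-b\|u\|^2\le\sum_t\lambda_t^*\ell_t(u)$, which gives the upper bound.

For the lower bound, draw independent uniform signs $\varepsilon_t$ and set
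$$y_t=x_t^\top w_{t-1}+\sqrt{\mu_t}\,\varepsilon_t,\qquad u=w_T .$$
In each round $\mu_t=0$ or $g_t=1$. Lemma 1 therefore gives
$$\Phi_T=\sum_t\mu_t,\qquad w_t=w_{t-1}+\sqrt{\mu_t}\,\varepsilon_tA_{t-1}^{-1}x_t,\qquad y_t-x_t^\top w_t=\frac{\sqrt{\mu_t}}{a_t}\varepsilon_t .$$
It follows that
$$y_s-x_s^\top u=\frac{\sqrt{\mu_s}}{a_s}\varepsilon_s-Z_s,\qquad Z_s=\sum_{t>s}\sqrt{\mu_t}\,(x_s^\top A_{t-1}^{-1}x_t)\,\varepsilon_t . \tag{5}$$
By (4), $\mathbb E\,\ell_s(u)=1$ for every $s$.

Any prediction $\hat y_t$, like $w_{t-1}$, is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Hence $\mathbb E\,L_T(\mathrm{alg})\ge\sum_t\mu_t=\Phi_T$. Since $u$ attains $\Phi_T$, we obtain
$$\mathbb E\big[R_T(u)-b\|u\|^2\big]\ge\sum_t(a_t-1)\,\mathbb E\,\ell_t(u)=W. \tag{6}$$
∎

**Proof of Theorem 5.** Use the same random pair $(u,y)$. If an algorithm satisfies (1), then (6) gives $W\le c\,\mathbb E\,S(u)$. It remains to bound $\mathbb E\,S(u)$.

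The variable $Z_s$ is a weighted sum of independent signs, with variance $v_s\le1$. For an independent standard Gaussian $G$,
$$\mathbb E\,e^{Z_s^2/4}=\mathbb E\,e^{GZ_s/\sqrt2}\le\mathbb E\,e^{G^2v_s/4}=(1-v_s/2)^{-1/2}\le1+v_s/2 .$$
Also $\exp(\max_sZ_s^2/4)\le1+\sum_s(e^{Z_s^2/4}-1)$. Jensen's inequality and Lemma 6(1) give
$$\mathbb E\max_sZ_s^2\le4\ln\Big(1+\tfrac12W(1+W)\Big)\le8\ln(1+W).$$
By (4) and (5), $S(u)\le2+2\max_sZ_s^2$, which completes the proof. ∎

We now turn to the online algorithm.

**Theorem 7.** *Suppose $W<\infty$, and let $\lambda=\lambda^{(T)}$ and $\Lambda=\sum_t\lambda_t$. For all labels and all $u$, RWMM satisfies*
$$R_T(u)\le b\|u\|^2+\sum_t\lambda_t\,\ell_t(u),\qquad \Lambda\le W\big(10+16\ln(1+W)\big).$$
*The weights do not depend on the labels. Step 3 changes them in at most $2.5\,W$ rounds.*

**Proof.** Write $a^{(t)}=\mathbf 1+\lambda^{(t)}$. By Lemma 1, the constraint in step 3, and (3),
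$$\ell_t(\mathrm{alg})\le\Phi_t(a^{(t)})-\Phi_{t-1}(a^{(t)})\le\Phi_t(a^{(t)})-\Phi_{t-1}(a^{(t-1)}).$$
Summing over $t$ gives the regret bound.

Next we estimate the initial values $\alpha_t$. All weights lie in $[1,1+\Lambda]$, so the number $q$ in step 1 lies in $[h_t/(1+\Lambda),\,h_t]$. Hence
$$\frac{\min\{1,h_t\}}{1+\Lambda}\le\alpha_t\le\min\{1,2h_t\}\le\frac{\ln(1+h_t)}{\ln(3/2)}. \tag{7}$$
By Lemma 6(3), $\sum_t\alpha_t\le2.5\,W$. A round in which step 3 changes the weights has $\alpha_t=1$, which bounds the number of such rounds.

The first $t$ coordinates of $\lambda^*$ form a point of $C_t$. The first-order optimality condition in step 3 therefore reads
$$\sum_{s\le t}\big(\lambda_s^*-\lambda_s^{(t)}\big)\ln\frac{\lambda_s^{(t)}}{\nu_s^{(t)}}\ge0 .$$
Since $z-z'\le z\ln(z/z')$ for positive $z,z'$, this implies
$$\sum_{s\le t}\big(\lambda_s^{(t)}-\nu_s^{(t)}\big)\le\sum_{s\le t}\lambda_s^*\ln\frac{\lambda_s^{(t)}}{\nu_s^{(t)}} .$$
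Both sides telescope over $t$, and we get
$$\Lambda\le\sum_s\alpha_s+\sum_s\lambda_s^*\ln\frac{\lambda_s}{\lambda_s^*}+\sum_s\lambda_s^*\ln\frac{\lambda_s^*}{\alpha_s}.$$

The middle sum is at most $\Lambda/e$, because $\ln z\le z/e$. By (7) and Lemma 6(2), $\lambda_s^*/\alpha_s\le(1+W)^3(1+\Lambda)$. Also $1+\Lambda\le(1+W)\max\{1,\Lambda/W\}$, so the last sum is at most $4W\ln(1+W)+\Lambda/e$. Altogether,
$$(1-2/e)\,\Lambda\le2.5\,W+4W\ln(1+W),$$
and $1-2/e>1/4$. ∎

**Corollary 8.** *There is a universal constant $C$ such that on every design with $V<\infty$, for all labels and all $u$, RWMM satisfies*
$$R_T(u)\le b\|u\|^2+C\,V\ln^2(e+V)\,S(u).$$

**Proof.** By Lemma 3, $W<\infty$. Theorem 5 and $\ln(1+W)\le\sqrt W$ give $W\le\max\{1,(18V)^2\}$. Hence $\ln(1+W)=O(\ln(e+V))$. Now combine Theorems 5 and 7. ∎

Table 1 compares these bounds with earlier ones. There $\Gamma=d\ln\big(1+\sum_t\|x_t\|^2/(bd)\big)$, and $\tilde y_t$ is a guess of $y_t$ made before it is revealed.

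| Algorithm | Bound on $R_T(u)-b\Vert u\Vert^2$ | Condition |
|---|---|---|
| Vovk, Azoury–Warmuth, Forster [21, 3, 12] | $\Gamma\max_ty_t^2$ | none |
| Ridge regression [8] | $\Gamma\max_t\ell_t(\mathrm{alg})$ | none |
| Least squares with hints [15, 19] | $\Gamma\max_t(y_t-\tilde y_t)^2$ | none |
| WEMM [17] | $S(u)\frac{bd}{b-1}\ln\big(1+\frac{T}{d(b-1)}\big)$ | $\Vert x_t\Vert\le1<b$ |
| RWMM | $S(u)\,W(10+16\ln(1+W))$ | $V<\infty$ |

*Table 1: Regret bounds for online regression.*

Two one-dimensional examples with $b=2$ show the differences.

**A threshold at leverage one.** Take $n$ inputs equal to $1$, followed by the input $\sqrt{\kappa n}$. For fixed $\kappa>0$ and large $n$,
$$W=\begin{cases}\ln n+O(1),&\kappa<1,\\ 2\sqrt n-2,&\kappa=1,\\ (\kappa-1)n+2\sqrt{\kappa n}-2,&\kappa>1.\end{cases}$$
To see this, note that the first $n$ constraints hold whenever $\lambda_t\ge1/t$. With $z=2+(1-\kappa)n+\sum_{t\le n}\lambda_t$, the last constraint says that $z>0$ and $\lambda_{n+1}\ge\kappa n/z$. For $\kappa<1$, take $\lambda_t=1/t$ for $t\le n$, and use Lemma 6(3) for the lower bound. For $\kappa\ge1$, the total $z+\kappa n/z+(\kappa-1)n-2$ is minimized at $z=\sqrt{\kappa n}$, which is feasible for large $n$.

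By Theorem 4, the pole of the WEMM weight $1/(1-q_t)$ thus marks a transition in the min-max regret itself. The first three bounds of Table 1 miss this transition. For $\kappa=1/2$, let $u=\pm1$, with $n$ zero labels followed by $u\sqrt{n/2}$. Then $S(u)=1$, yet every guess of the last label has squared error at least $n/2$ for one of the two signs. Those bounds are then $\Omega(n)$.

**Revising weights helps.** Take $n=2\cdot16^m$ inputs equal to $1$, where $m\ge1$, followed by $4,4^2,\dots,4^{m+1}$. The weights $a_t=1+1/t$ for $t<n$ and $a_t=17$ for $t\ge n$ are admissible. Hence $W=O(\ln n)$, and RWMM has multiplier $O(\ln n\ln\ln n)$.

WEMM uses weights at most $2$ before the last round. It reaches that round with $A_{T-1}\le4n$ and $x_T^2=8n$, so no admissible last weight exists.

For ridge regression, take $u=1$, with label $0$ in the first $n$ rounds and $y_t=x_t$ afterwards. Then $S(u)=1$ and $L_T(u)=n$. Since $\sum_{j=1}^m16^j\le8n/15$, the ridge coefficient in the last round is at most $8/23$. The last loss exceeds $3n$, so the regret exceeds $2n$. Vovk's algorithm shrinks this prediction further and loses more in that round.

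## 5. The Price of Not Knowing the Inputs

Corollary 8 loses one logarithm in Theorem 5 and another in Theorem 7. We show that no online algorithm can save either of them.

**Theorem 9.** *There is a universal $c>0$ such that the following hold for every sufficiently large $B$ and every online algorithm, even one that knows $B$, $d$ and $T$.*

*(a) There are a design with $W\le B$, labels, and a competitor with $S(u)=1$ such that*
$$R_T(u)\ge b\|u\|^2+c\,B\ln B .$$

*(b) There are a design with $V\le B$, labels, and a competitor with $S(u)=1$ such that*
$$R_T(u)\ge b\|u\|^2+c\,B\,\frac{\ln^2B}{(\ln\ln B)^4}.$$

Rescaling the inputs, we may take $b=2$. Both parts use the following construction.

A *dictionary* is a set $\mathcal D$ of $N$ non-zero functions $\{\pm1\}^n\to[-1,1]$ that includes the constant function $1$. For $\eta\in\{\pm1\}^n$ put $u^\eta=(f(\eta))_{f\in\mathcal D}\in\mathbb R^N$. The input space is $H=\mathrm{span}\{u^\eta\}$, with the inner product of $\mathbb R^N$.

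For each $f\in\mathrm{span}\,\mathcal D$ there is a unique $x[f]\in H$ with $x[f]^\top u^\eta=f(\eta)$ for all $\eta$, and it is linear in $f$. For $f\in\mathcal D$ it is the projection of a coordinate vector onto $H$. So in that case $\|x[f]\|\le1$, and $x[f]^\top u=u_f$ for $u\in H$. Consequently,
$$|x[f]^\top u|\le\|u\|_\infty\qquad\text{for } f\in\mathrm{conv}(\pm\mathcal D),\ u\in H. \tag{8}$$

For each $\xi\in\{\pm1\}^n$ we will choose *queries* $z_1^\xi,\dots,z_n^\xi\in\mathrm{span}\,\mathcal D$ with two properties:

- $z_t^\xi$ depends on $\xi$ only through $\xi_1,\dots,\xi_{t-1}$;
- $z_t^\xi(\xi)=\xi_t$.

Given $\rho>0$ with $\rho^2\ge\max\{N,n\}$, the design $X^\xi$ lists the vectors $x[f]$, $f\in\mathcal D$, in a fixed order, followed by $\rho\,x[z_1^\xi],\dots,\rho\,x[z_n^\xi]$. The next two lemmas treat online and informed algorithms on these designs.

**Lemma 10.** *For every online algorithm there are $\xi$ and labels for $X^\xi$ such that $S(u^\xi)=1$ and $R_T(u^\xi)\ge2\|u^\xi\|^2+(n-3)\rho^2$.*

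**Proof.** Draw $\xi$ uniformly, and use $N$ zero labels followed by $\rho\xi_1,\dots,\rho\xi_n$. When the algorithm predicts $\rho\xi_t$, everything it has seen is independent of $\xi_t$. Its expected loss is therefore at least $n\rho^2$. The competitor $u^\xi$ fits the last $n$ labels exactly. Hence $S(u^\xi)=1$ and $L_T(u^\xi)=\|u^\xi\|^2\le N\le\rho^2$. ∎

**Lemma 11.** *Fix $\xi$, and put $\zeta_t=\xi_tz_t^\xi$ and $\zeta_0=0$. Choose predecessors $p(t)\in\{0,\dots,t-1\}$, using each non-zero value at most twice. Suppose that a seminorm $|\cdot|$ on $\mathbb R^N$ satisfies*
$$\sum_{t=1}^n\big(x[\zeta_t-\zeta_{p(t)}]^\top u\big)^2\le100\,|u|^2\qquad\text{for all }u\in H. \tag{9}$$
*Then some informed algorithm for $X^\xi$ guarantees, for all labels and all $u\in H$,*
$$L_T(\mathrm{alg})\le2\|u\|^2+2\|\mathbf e\|^2+800\rho^2|\mathbf e|^2+12\|\mathbf e'\|^2. \tag{10}$$
*Here $\mathbf e\in\mathbb R^N$ and $\mathbf e'\in\mathbb R^n$ are the residuals $y_t-x_t^\top u$ in the two parts of the design.*

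**Proof.** In the first part all leverages are at most $1/2$, so the constant weights $2$ are admissible. By Theorem 2 we can lose at most $2\|u\|^2+2\|\mathbf e\|^2$ there.

Let $\hat u\in H$ be a closest point, in the seminorm, to the vector of the first $N$ labels. That vector equals $u+\mathbf e$, so $|u-\hat u|\le2|\mathbf e|$.

Denote the remaining examples by $(x_t',y_t')$. Put $r_t=\xi_t(y_t'-x_t'^\top\hat u)$ and $r_0=e_0'=0$. Predict $x_t'^\top\hat u+\xi_tr_{p(t)}$, which incurs loss $(r_t-r_{p(t)})^2$. Since $r_t=\rho\,x[\zeta_t]^\top(u-\hat u)+\xi_te_t'$, this loss is at most
$$2\rho^2\big(x[\zeta_t-\zeta_{p(t)}]^\top(u-\hat u)\big)^2+4(e_t')^2+4(e_{p(t)}')^2 .$$
Sum over $t$ and apply (9). ∎

**Proof of Theorem 9(a).** Let $z_t^\xi(\eta)=\eta_t\,\mathbb 1[\eta_s=\xi_s\text{ for all }s<t]$. Let $\delta_t(\eta)$ indicate that $t$ is the first position at which $\eta$ and $\xi$ differ. Then
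$$\zeta_t=1-\sum_{s<t}\delta_s-2\delta_t .$$
Let $\mathcal D$ consist of $1$ and all functions $f_{\xi,\theta}=\sum_t\theta_t\delta_t$ with $\xi,\theta\in\{\pm1\}^n$. Thus $N\le4^n+1$, and the queries lie in $\mathrm{span}\,\mathcal D$.

For fixed $\xi$, use the seminorm
$$|u|^2=u_1^2+2^{-n}\sum_\theta u_{f_{\xi,\theta}}^2 ,$$
where $u_1$ is the coordinate of the constant function. On $H$ the right side equals $u_1^2+\sum_t(x[\delta_t]^\top u)^2$. With $p(t)=t-1$, the differences $\zeta_t-\zeta_{p(t)}$ are $1-2\delta_1$ and $\delta_{t-1}-2\delta_t$. So (9) follows from the triangle inequality.

The right side of (10) now has the form $2\|u\|^2+\sum_ta_t\ell_t(u)$. The weights are positive and sum to $2N+1600\rho^2+12n\le1614\rho^2$. By Theorem 2 they are admissible, so $W(X^\xi)\le1614\rho^2$. Take $\rho^2=B/1614$, let $n$ be the largest integer with $4^n+1\le\rho^2$, and apply Lemma 10. ∎

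In part (a), a dictionary of size $N$ supports about $\ln N$ queries. For part (b) we need nearly $\ln^2N$. We get them by replacing the exact comparison of prefixes with an algebraic one.

Let $k=2^m$ with $m\ge1$, and let $n=k^2$. Split $\xi$ and $\eta$ into $k$ blocks $\xi_i,\eta_i\in\{\pm1\}^k$, and order the positions $(i,j)$ lexicographically. Choose a field $\mathbb F$ of prime order between $(2m+1)k$ and $2(2m+1)k$. List the points of $\{0,1\}^m\subset\mathbb F^m$ as $\mathbf c_1,\dots,\mathbf c_k$. For $\beta\in\{\pm1\}^k$, let $P_\beta$ be the multilinear polynomial over $\mathbb F$ with $P_\beta(\mathbf c_j)=\beta_j$ for all $j$.

For fixed $\xi$, define the following functions of $\eta$, where $\omega$ is uniform in $\mathbb F^m$:
$$M_i=\Pr_{\omega}\big[P_{\eta_i}(\omega)=P_{\xi_i}(\omega)\big],\qquad \Pi_i=\prod_{l<i}M_l,$$
$$z_{ij}^\xi=\Pi_i\,\eta_{ij}\,\mathbb 1[\eta_{il}=\xi_{il}\text{ for all }l<j],$$
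$$\delta_{ij}=\Pi_i\,\mathbb 1[\eta_i\text{ and }\xi_i\text{ first differ at }j].$$
The function $z_{ij}^\xi$ uses only entries of $\xi$ that precede $(i,j)$, and $z_{ij}^\xi(\xi)=\xi_{ij}$.

**Lemma 12.** *There is one dictionary $\mathcal D$, with $\ln N=O(km^2)$, such that for every $\xi$ the set $\mathrm{conv}(\pm\mathcal D)$ contains*
$$\frac12\sum_{i,j}\theta_{ij}\delta_{ij}\quad\text{for all }\|\theta\|_2\le1,\qquad\text{and}\qquad\sum_{i=1}^k\phi_i(\Pi_i-\Pi_{i+1})\quad\text{for all }\phi\in\{\pm1\}^k .$$

The proof appears in Appendix C.

**Proof of Theorem 9(b).** Use this dictionary. Its span contains every $\delta_{ij}$ and, since $\Pi_1=1$, every $\Pi_i$. It therefore contains
$$\zeta_{ij}=\xi_{ij}z_{ij}^\xi=\Pi_i-\sum_{l<j}\delta_{il}-2\delta_{ij}.$$
By (8) and Lemma 12, every $u\in H$ satisfies
$$\sum_{i,j}\big(x[\delta_{ij}]^\top u\big)^2\le4\|u\|_\infty^2,\qquad\sum_i\big|x[\Pi_i-\Pi_{i+1}]^\top u\big|\le\|u\|_\infty . \tag{11}$$

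Set $p(i,j)=(i,j-1)$ for $j>1$, $p(i,1)=(i-1,1)$ for $i>1$, and $p(1,1)=0$. With the convention $\Pi_0=\delta_{0,1}=0$,
$$\zeta_{ij}-\zeta_{p(i,j)}=\begin{cases}\delta_{i,j-1}-2\delta_{ij},&j>1,\\ (\Pi_i-\Pi_{i-1})+2\delta_{i-1,1}-2\delta_{i1},&j=1.\end{cases}$$
Apply $x[\cdot]^\top u$ and split the resulting vector in $\mathbb R^n$ into three parts. By (11), their Euclidean norms are at most:

- $\sqrt2\,\|u\|_\infty$ for the terms $\Pi_i-\Pi_{i-1}$, including $\Pi_1=1$;
- $2\sqrt5\,\|u\|_\infty$ for the predecessor terms, since each $\delta$ occurs at most once with coefficient $1$ and at most once with coefficient $2$;
- $4\|u\|_\infty$ for the terms $-2\delta_{ij}$.

As $\sqrt2+2\sqrt5+4<10$, condition (9) holds with $|\cdot|=\|\cdot\|_\infty$. By (10),
$$V(X^\xi)\le2N+800\rho^2+12n\le814\rho^2 .$$
Take $\rho^2=B/814$, and let $k$ be the largest power of two with $\max\{N,k^2\}\le\rho^2$. Then $k=\Omega\big(\ln B/(\ln\ln B)^2\big)$, and Lemma 10 with $n=k^2$ completes the proof. ∎

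**Remark 2.** Apply part (b) to RWMM itself. By Theorem 7, the resulting design has $V\le B$ and $W=\Omega\big(B\ln B/(\ln\ln B)^4\big)$. So Theorem 5 is also tight up to doubly logarithmic factors.

## 6. Related Work

Logarithmic regret in terms of the largest label goes back to Vovk [21], Azoury and Warmuth [3] and Forster [12]. The weights, the sufficiency of admissibility, Lemma 1 and the use of $S(u)$ are due to Moroshko and Crammer [17]. Theorem 2 is a feasibility criterion of a kind familiar from $H^\infty$ estimation [14], and we use it only as a tool.

The closest exact results are those of Bartlett et al. [4] and Malek and Bartlett [16]. They constrain the labels, either to a box under a compatibility condition on the design, or to particular design-dependent sets. Theorem 4 constrains only the residuals and holds for every design. Qian, Rakhlin and Zhivotovskiy [20] and Chen et al. [9] study regret bounds that do not depend on the scale of the inputs, and [20] separates known from unknown designs. Their square-loss bounds scale with the range of the labels.

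For sequences in which both inputs and labels grow, Ghai et al. [13] prove sublinear regret for ridge regression under a structural condition on the inputs. Jacobsen and Cutkosky [15] and Pai and Zheng [19] replace the label range by the error of a hint. These are upper bounds, and the first example of Section 4 shows that the hint bounds can be linear where logarithmic regret is possible. We know of no earlier algorithm that approaches the best multiplier in (1) on every design.

Several of our techniques are borrowed. Randomizing a dual solution with independent signs, at a logarithmic cost, follows Nemirovski, Roos and Terlaky [18]. Lemma 6(1) is what lets us pay $\ln W$ in place of $\ln T$. Entropic updates for constraints that arrive online, and the halving idea behind Theorem 9(a), come from online covering [1, 6, 7], which also has a semidefinite version [11]. Here Lemma 6(2) removes the dependence on the number of variables. Re-weighting rows to control leverage appears in numerical linear algebra [10, 5], where weights are lowered. Restricting a low-degree extension to a curve through prescribed points is a device from probabilistically checkable proofs [2], and the random parity in Appendix C is the standard fingerprint test for equality.

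## 7. Summary and Conclusions

The inequality that makes the weighted last-step problem well defined also measures the difficulty of an input sequence. Its cheapest solution gives the exact min-max regret when the competitor's losses are bounded in expectation, and is within a logarithmic factor of the best deterministic guarantee. Revising past weights tracks this solution online. The resulting overhead relative to informed algorithms is $O(\ln^2(e+V))$, and the exponent $2$ is optimal.

We have not closed the gap of $(\ln\ln V)^4$ between Corollary 8 and Theorem 9(b). The dimension in our lower bounds grows with $B$, so the overhead in a fixed dimension also remains open.

## Appendix A. Proof of Lemma 3

Let all weights be equal and tend to infinity. Then $A_{t-1}^{-1}$ tends to $1/b$ times the projection onto the orthogonal complement of $x_1,\dots,x_{t-1}$. Hence $g_t\to\|x_t^\perp\|^2/b$, which proves the first claim.

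Now suppose $\|x_t^\perp\|^2\ge b$. For a uniform sign $\varepsilon$, put
$$u=\varepsilon\rho\,\frac{x_t^\perp}{\|x_t^\perp\|^2},\qquad y_t=\varepsilon(\rho+1),\qquad y_s=x_s^\top u\quad(s\ne t).$$
Then $L_T(u)=S(u)=1$ and $b\|u\|^2\le\rho^2$. All labels before round $t$ are zero, so the expected loss in round $t$ is at least $(\rho+1)^2$. This gives the bound $2\rho$. Hence $V=\infty$, and $W\ge V$. ∎

## Appendix B. Proof of Lemma 6

The constraints of (2) are convex and differentiable on $(0,\infty)^T$, and $a+\mathbf 1$ satisfies them strictly. So Karush–Kuhn–Tucker multipliers $\mu_t\ge0$ exist, and $\mu_t(1-g_t)=0$. We have $\partial g_s/\partial a_s=-1/a_s^2$ and $\partial g_t/\partial a_s=-(x_s^\top A_{t-1}^{-1}x_t)^2$ for $t>s$. The stationarity condition is therefore (4).

By (4), $\mu_t\le a_t^2$. By admissibility, $q_t\le1-1/a_t$. Hence
$$Q:=\sum_t\mu_tq_t\le\sum_ta_t(a_t-1)\le W(1+W).$$

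*Part 1.* Since $\sum_{s<t}x_sx_s^\top\preceq A_{t-1}$,
$$\sum_sv_s=\sum_t\mu_t\,x_t^\top A_{t-1}^{-1}\Big(\sum_{s<t}x_sx_s^\top\Big)A_{t-1}^{-1}x_t\le Q .$$

*Part 2.* Always $\lambda_s^*\le W$. If $\mu_s>0$, then $g_s=1$, and so $\lambda_s^*=a_sq_s\le(1+W)h_s$.

If $\mu_s=0$, then $v_s=1$. For $t>s$ we have $A_{t-1}\succeq A_{s-1}(\mathbf 1)$, so the Cauchy–Schwarz inequality gives $(x_s^\top A_{t-1}^{-1}x_t)^2\le h_sq_t$. Thus $1=v_s\le h_sQ$, and $\lambda_s^*\le W\le W^2(1+W)h_s$.

*Part 3.* By the matrix determinant lemma and $1+a_tq_t=a_tg_t\le a_t$,
$$\sum_t\ln(1+h_t)=\ln\det\frac{A_T(\mathbf 1)}b\le\ln\det\frac{A_T(a)}b=\sum_t\ln(1+a_tq_t)\le\sum_t\ln a_t\le W .$$
∎

## Appendix C. Proof of Lemma 12

We write each target function as the expectation of a random function with values in $[-1,1]$. We then count the functions that can occur.

**The first family.** If $\|\theta\|_2\le1$, then $\|\theta\|_\infty\le1$ and $\|\theta\|_1\le k$. The extreme points of the polytope defined by these two inequalities have $k$ entries equal to $\pm1$ and all others zero. By convexity we may assume that $\theta$ is such a point. Let $J_i=\{j:\theta_{ij}\ne0\}$, so that $\sum_i|J_i|=k$.

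Regard $1,\dots,k$ as distinct elements of $\mathbb F$. Let $\gamma_i^0:\mathbb F\to\mathbb F^m$ be the polynomial map of degree less than $|J_i|$ with $\gamma_i^0(j)=\mathbf c_j$ for $j\in J_i$, or the zero map if $J_i$ is empty. Draw $\omega_1,\dots,\omega_k\in\mathbb F^m$ and $I\subseteq\{1,\dots,k\}$ uniformly and independently. Put
$$\gamma_i(\tau)=\gamma_i^0(\tau)+\omega_i\prod_{j\in J_i}(\tau-j).$$
Let $\hat M_i(\eta)\in[0,1]$ be the fraction of $\tau\in\mathbb F\setminus\{1,\dots,k\}$ for which $P_{\eta_i}(\gamma_i(\tau))=P_{\xi_i}(\gamma_i(\tau))$. For each such $\tau$ the point $\gamma_i(\tau)$ is uniform, so $\mathbb E\,\hat M_i=M_i$.

Call block $i$ *marked* for $\eta$ if $\eta_{ij}\ne\xi_{ij}$ for some $j\in J_i$. In that case the univariate polynomial $(P_{\eta_i}-P_{\xi_i})\circ\gamma_i$ takes the value $\pm2\ne0$ at $j$. Its degree is at most $m|J_i|\le mk$, and $\tau$ ranges over at least $2mk$ values. Hence, for every outcome of the draws,
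$$\hat M_i(\eta)\le\tfrac12\qquad\text{if block $i$ is marked.} \tag{12}$$

Let $\hat\Pi_i=\prod_{l<i}\hat M_l$. For $j\in J_i$ define
$$\hat\delta_{ij}=\hat\Pi_i\cdot\mathbb 1\big[j\text{ is the least element of }J_i\text{ with }\eta_{ij}\ne\xi_{ij}\big]\cdot\prod_{l\in I,\ l<j}\xi_{il}\eta_{il}.$$
The last product has expectation $1$ if $\eta_{il}=\xi_{il}$ for all $l<j$, and $0$ otherwise. By independence, $\mathbb E\,\hat\delta_{ij}=\delta_{ij}$. So the random function
$$F=\frac12\sum_i\sum_{j\in J_i}\theta_{ij}\hat\delta_{ij}$$
has the required expectation.

For a given $\eta$, only marked blocks contribute to $F$, and each contributes at most one term. By (12), the term of the $s$-th marked block has $|\hat\delta_{ij}|\le2^{-(s-1)}$. Hence $|F(\eta)|\le1$.

As a function of $\eta$, $F$ is determined by the following data:

- the vector $\theta$, with at most $(2k^2)^k$ choices;
- the set $I$ and the points $\omega_i$, with $2^k|\mathbb F|^{mk}$ choices;
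- the signs $\xi_{ij}$ and $\prod_{l\in I,\,l<j}\xi_{il}$ for $j\in J_i$, with at most $4^k$ choices;
- the polynomials $P_{\xi_i}\circ\gamma_i$, which have at most $\sum_i(m|J_i|+1)=(m+1)k$ coefficients in total.

Since $\ln|\mathbb F|=O(m)$, only $\exp(O(km^2))$ functions $F$ occur over all $\xi$, all $\theta$ and all outcomes.

**The second family.** Use the same construction with every $J_i$ empty, so that $\hat M_i=\mathbb 1[P_{\eta_i}(\omega_i)=P_{\xi_i}(\omega_i)]$. The function $F'=\sum_i\phi_i(\hat\Pi_i-\hat\Pi_{i+1})$ has the required expectation. The differences $\hat\Pi_i-\hat\Pi_{i+1}$ are non-negative and sum to at most $1$, so $|F'|\le1$. The function $F'$ is determined by $\phi$, the points $\omega_i$ and the values $P_{\xi_i}(\omega_i)$. This again leaves $\exp(O(km^2))$ choices.

Let $\mathcal D$ consist of the constant $1$ and all non-zero functions $F$ and $F'$ that occur. Since $0\in\mathrm{conv}(\pm\mathcal D)$, the lemma follows. ∎
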